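\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,geometry}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\ov}{\overline}
\newcommand{\Ya}{Y_{\overline a}}
\newcommand{\head}[1]{\medskip\noindent\underline{#1}:\ }
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Proximal Causal Learning When\\[4pt] Treatment Proxies Affect the Outcome}

\bigskip
\textbf{Abstract}
\end{center}

\noindent The proximal g-formula identifies the effect of a time-varying
treatment from two sequences of proxies for an unmeasured confounder. It
requires that no treatment-inducing proxy ever affect the outcome other than
through treatment, and that no outcome-inducing proxy directly influence a later
treatment. We show that these restrictions need only be short-lived. A treatment
proxy must have no direct effect on the next visit. After that it may affect the
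confounder, the other proxies and the outcome, in arbitrary interaction with the
confounder. An outcome proxy may inform every treatment decision after its own
visit. Given completeness of the proxies in use at each visit, we obtain a
nonparametric identification formula which contains the proximal g-formula as a
special case. We then allow arbitrary additional arrows out of the proxies and
determine exactly which causal graphs identify the effect for categorical data.
In a study with $J\geq2$ visits, the proximal g-formula rules out $2J^2-J$
lagged arrows. All but $3J-3$ of them can be present together, and this number
cannot be reduced. A recursive least squares algorithm is given for estimation.

\section{Introduction}

Proximal causal learning deals with unmeasured confounding by sorting covariates
into measured confounders $X$, treatment-inducing proxies $Z$ and
outcome-inducing proxies $W$. Tchetgen Tchetgen, Ying, Cui, Shi and
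Miao$^{1}$ extended the point exposure theorem of Miao et al.$^{2}$ to
time-varying treatments. Their main result, the longitudinal proximal g-formula,
is a counterpart of Robins' g-formula$^{3}$ which does not need sequential
randomization given measured covariates. In that result a proxy keeps its role
until the study ends. A questionnaire score used as a treatment proxy at
baseline must not affect an outcome recorded years later, except through the
treatment under study. A symptom count used as an outcome proxy must never be
consulted by the physician. Both claims become less credible as follow-up
lengthens, because recorded findings eventually prompt referrals, changes of
behavior and other therapies.

In this paper we find out which of these exclusion restrictions are needed. A
small example shows why there is room for improvement. Let proxies $Z(j),W(j)$
of a changing confounder $U(j)$ be recorded before ($j=0$) and after ($j=1$) a
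treatment $A$, and suppose that the following structural equations hold:
\begin{align*}
E\{W(0)\mid U(0),Z(0),A\}&=U(0),\\
E\{U(1)\mid U(0),Z(0),A\}&=\lambda U(0)+\alpha A,\\
E\{W(1)\mid \ov U,\ov Z,A\}&=U(1),\\
E\{Y\mid \ov U,\ov Z,A\}&=\tau A+\gamma Z(0)+\{\kappa+\delta Z(0)\}U(1).
\end{align*}
Here $Z(0)$ is an invalid treatment proxy. Nor can $Z(1)$ replace it, since
$Z(1)$ shares with $Y$ the post-treatment cause $U(1)$. Still, using $Z(1)$ as
an instrument for $W(1)$, with $Z(0)$ as a covariate, recovers
\[
H_1=\tau A+\gamma Z(0)+\{\kappa+\delta Z(0)\}W(1).
\]
The usual recursion would next regress $H_1$ on $A$ and $W(0)$, with $Z(0)$ as
instrument. This is wrong even if $\delta=0$: the coefficient of $A$ then has
bias $-\gamma p_a/p_z$, where $p_a,p_z$ are the slopes in the linear projection
of $W(0)$ on $A$ and $Z(0)$. Instead, replace $Z(0)$ inside $H_1$ by a constant
$z$, while keeping the observed $Z(0)$ as instrument. The regression is now
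valid for each $z$, and gives
\[
h_0(z,W(0),A)=\tau A+\gamma z+(\kappa+\delta z)\{\lambda W(0)+\alpha A\}.
\]
Putting the observed value back yields $E(Y_a)=E\{h_0(Z(0),W(0),a)\}$. We call
this operation \textit{freezing}. Result 1 shows that it works without linearity
and for any number of treatments. Freezing the outcome proxy as well covers
certain direct effects on the very next visit. Result 2 shows that, in a broad
class of graphs, these two operations exhaust what can be identified.

The closest extension of the proximal g-formula is that of Ying et al.,$^{4}$
who added treatment bridge functions and semiparametric theory, and who assume
explicitly that the history of $Z$ has no direct effect on $Y$. The same
framework has been adapted to dynamic regimes.$^{5,6}$ The proximal ID
algorithm$^{7}$ lets the proxies change from step to step, so the idea of
treating an old outcome proxy as a covariate is not new. Its bridge functions,
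however, do not take the treatment proxy of the step as an argument.
Schott$^{8}$ uses extended bridge functions to identify joint interventional
distributions. Methods for invalid proxies$^{9,10}$ concern a point exposure and
need some of the candidate proxies to be valid for the outcome. Markov models
let past observations serve as proxies.$^{11-13}$ In the matrix formulas of
Tennenholtz et al.,$^{12}$ an observation can serve both as an instrument and as
an argument of a known target policy, and this is the nearest antecedent of
freezing that we know. Subtracting a previously identified additive effect, as
in the case $\delta=0$ above, is the method of auxiliary variables for linear
models.$^{14}$ To our knowledge, what is new here is nonparametric
identification when every treatment proxy but the last has an unknown direct
effect on the outcome, and the exact criterion of Result 2.

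Section 2 fixes notation and Section 3 describes freezing for a point exposure.
Sections 4 and 5 state the two results, and Section 6 treats estimation. Proofs
of the lemma and the two results are in the Appendix.

\section{Notation and definitions}

At visits $j=0,\ldots,J-1$, covariates $L(j)$ are recorded and a discrete
treatment $A(j)$ is then given. The outcome is $Y=L(J)$, the unmeasured
variables preceding $A(j)$ are $\ov U(j)$, and an overbar denotes a history. Fix
a regime $\ov a$, with potential outcome $\Ya$ and mean
$\beta(\ov a)=E(\Ya)$. Let $D_j$ be the event $\ov A(j)=\ov a(j)$, let $D_{-1}$
be the sure event, and write $E_j$ for expectation given $D_j$. We assume that
$E(\Ya^2)<\infty$ and that $Y=\Ya$ on $D_{J-1}$.

The theorem we improve$^{1}$ takes $L(j)=(X(j),Z(j),W(j))$ and assumes that
\begin{equation}
(\ov Z(j),A(j))\ind(\ov W(j),\Ya)\mid \ov U(j),\ov X(j),D_{j-1}
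\label{old}
\end{equation}
for every $j$, and that $\ov Z(j)$ is complete for $\ov U(j)$ given $\ov X(j)$
and $D_j$. It concludes that $\beta(\ov a)=E(H_0)$ whenever $H_J=Y$ and
functions $H_j$ of $(\ov W(j),\ov X(j))$ solve
$E_j\{H_{j+1}-H_j\mid\ov Z(j),\ov X(j)\}=0$. Here we follow Ying et al.$^{4}$ in
conditioning on treatments up to visit $j$ only, and in taking positivity to be
part of the hypotheses.

We let the roles of the covariates change with time. An \textit{allocation} is,
for each $j$, a partition of the components of the whole history $\ov L(j)$ into
blocks $(X_j,Z_j,W_j)$, such that each component of $(X_j,Z_j)$ is also a
component of $(X_{j+1},Z_{j+1})$. Two examples are
\begin{align}
X_j&=\ov X(j),&Z_j&=\ov Z(j),&W_j&=\ov W(j),\label{perm}\\
X_j&=(\ov L(j-1),X(j)),&Z_j&=Z(j),&W_j&=W(j).\label{temp}
\end{align}
Put $G_j=(\ov U(j),X_j,Z_j)$. We assume latent exchangeability and positivity:
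\begin{equation}
A(j)\ind(W_j,\Ya)\mid G_j,D_{j-1},\qquad
\Pr\{A(j)=a(j)\mid G_j,D_{j-1}\}>0.
\label{exch}
\end{equation}
Since $Z_j$ is conditioned on, (\ref{exch}) does not limit its effects. Let
$S_j$ be a function of $\ov U(j)$, to be thought of as the part of the
unmeasured history which still matters at visit $j$. One may take
$S_j=\ov U(j)$, or $S_j=U(j)$ if the confounder is Markov given the recorded
past. We assume that $Z_j$ is complete for it: for square integrable $v$,
\begin{equation}
E_j\{v(S_j,X_j)\mid Z_j,X_j\}=0\quad\Longrightarrow\quad v(S_j,X_j)=0
\text{ almost surely on }D_j.
\label{comp}
\end{equation}

\section{Frozen bridge equations in point exposure studies}

Suppose for the moment that there is one treatment, and that $Z$ and $W$ are
valid proxies for its effect on a variable $N$. Consider the mean of
$k(X,Z,W,N_a)$ for a given function $k$. The variable $k(X,Z,W,N)$ depends
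directly on $Z$, so the point exposure theorem$^{2}$ does not apply to it. It
does apply to $k(X,z,W,N)$ for each constant $z$, and leads to the equations
\[
E\{k(X,z,W,N)-h(X,z,W)\mid Z,X,A=a\}=0\quad\text{for every }z.
\]
The frozen value $z$ and the conditioning variable $Z$ vary separately. The next
lemma permits them to be set equal once the equations are solved. Related
identities are used to evaluate treatment rules that depend on
proxies.$^{12,15}$ We call the instrument $T$, because each of the two proxies
will play this part.

\head{Lemma 1}Let $T,C,B,U$ take values in standard Borel spaces, and let $S$ be
a function of $U$. Suppose that $(T,U)\ind B\mid S,C$, that $T$ is complete for
$S$ given $C$ in the sense of (\ref{comp}), and that the joint law of $T$ and
$(U,C)$ is absolutely continuous with respect to the product of their laws. Let
$F$ be measurable, with $F(T,C,B)$ and every $F(t,C,B)$ square integrable. If
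$E\{F(t,C,B)\mid T,C\}=0$ for every $t$, then
\[
E\{F(T,C,B)\mid T,U,C\}=0.
\]

With a single visit this is of limited use, because $k$ must be known. In a
longitudinal study, the later visits supply $k$.

\section{Proximal identification with short-lived exclusions}

We construct functions $H_j=h_j(X_j,Z_j,W_j)$ backwards from $H_J=Y$, omitting
their dependence on $\ov a$. Given $H_{j+1}$, regroup its arguments as
\[
H_{j+1}=k_j(X_j,Z_j,W_j,N_j),
\]
where $N_j$ consists of those components of $L(j+1)$ on which $H_{j+1}$ depends.
At each visit the analyst takes one of three routes. Each route has an
independence assumption and one or two equations in the observed data.

\medskip\noindent\textit{Route I: the treatment proxy is excluded from the
outcome.} Assume that
\begin{equation}
(Z_j,\ov U(j))\ind(W_j,\Ya)\mid S_j,X_j,D_j,
\label{I}
\end{equation}
and that a function $h_j$ not depending on $Z_j$ solves
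\begin{equation}
E_j(H_{j+1}-H_j\mid Z_j,X_j)=0.
\label{Ieq}
\end{equation}

\noindent\textit{Route II: the treatment proxy is excluded from the next
measurements only.} Assume that
\begin{equation}
(Z_j,\ov U(j))\ind(W_j,N_j)\mid S_j,X_j,D_j,
\label{II}
\end{equation}
and that $h_j$ solves, for every $z$,
\begin{equation}
E_j\{k_j(X_j,z,W_j,N_j)-h_j(X_j,z,W_j)\mid Z_j,X_j\}=0.
\label{IIeq}
\end{equation}

\noindent\textit{Route III: the treatment proxy is excluded from some of the
next measurements, and the outcome proxy from all that are used.} Assume that
for a subvector $V_j$ of $L(j+1)$,
\begin{align}
(W_j,\ov U(j))&\ind(N_j,V_j)\mid S_j,X_j,Z_j,D_j,\label{IIIa}\\
(Z_j,\ov U(j))&\ind(W_j,V_j)\mid S_j,X_j,D_j,\label{IIIb}
\end{align}
and that $W_j$ is complete for $S_j$ given $(X_j,Z_j)$ and $D_j$. Assume that
$g_j$ and $h_j$ solve, for every $w$ and every $z$,
\begin{align}
E_j\{k_j(X_j,Z_j,w,N_j)-g_j(X_j,Z_j,w,V_j)\mid W_j,Z_j,X_j\}&=0,\label{IIIeqa}\\
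E_j\{g_j(X_j,z,W_j,V_j)-h_j(X_j,z,W_j)\mid Z_j,X_j\}&=0.\label{IIIeqb}
\end{align}
In (\ref{IIIeqa}) the outcome proxy acts as an instrument, in order to replace
measurements that $Z_j$ affects by measurements that it does not.

Throughout, $H_j$ is square integrable given $D_{j-1}$. Each function in a
frozen equation is square integrable given $D_j$, both at every frozen value and
at the observed one. When Route II or III is used, we suppose that $\ov U(j)$,
$X_j$, $Z_j$ and $W_j$ have a joint density with respect to a product of
$\sigma$-finite measures. They may be discrete or continuous.

\head{Result 1}Suppose that (\ref{exch}) and (\ref{comp}) hold at every visit,
and that each visit satisfies the conditions of one of the three routes. Then
\begin{equation}
E(\Ya\mid G_j,D_{j-1})=E(H_j\mid G_j,D_{j-1}),\qquad j=0,\ldots,J-1.
\label{latent}
\end{equation}
In particular $E(\Ya\mid X_0,Z_0)=E(H_0\mid X_0,Z_0)$, and
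\begin{equation}
\beta(\ov a)=E\{h_0(X_0,Z_0,W_0)\}.
\label{formula}
\end{equation}
The solutions of the equations need not be unique.

\medskip
To recover the proximal g-formula, take allocation (\ref{perm}),
$S_j=\ov U(j)$, and Route I at every visit. Condition (\ref{old}) implies both
(\ref{I}) and the independence in (\ref{exch}), by weak union. The gain comes
from Routes II and III, whose independence assumptions do not involve the
outcome when $j<J-1$. Under allocation (\ref{temp}), Route II leaves $Z(j)$ free
to affect $A(j)$, $A(j+1)$ and everything from visit $j+2$ on. It leaves $W(j)$
free to affect everything from visit $j+1$ on.

\medskip\noindent\textbf{Remark 1.} A proxy that has moved into $X_j$ no longer
counts towards completeness. Under (\ref{temp}), the current proxies must be
informative about all of $S_j$. For a categorical Markov confounder this calls
for as many proxy categories as confounder states. Some such price is
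unavoidable. Take Case 3 of the Appendix with $Y=R$, and insert a second visit
with an unchanged confounder, constant proxies and a randomized treatment. Then
$Z(0)$ has no effect on that visit and both proxy histories are complete, yet
$\beta(\ov a)$ is not identified.

\medskip\noindent\textbf{Remark 2.} The direct effect of the baseline proxy can
itself be identified. Let $Y_{\ov a,z}$ be the potential outcome when $Z_0$ is
also set to $z$, so that $Y_{\ov a,z}=\Ya$ when $Z_0=z$. Suppose that
$Z_0\ind(W_0,Y_{\ov a,z})\mid U(0),X_0$ and that
$\Pr\{Z_0=z\mid U(0),X_0\}>0$. Evaluating (\ref{latent}) at $j=0$, $Z_0=z$ and
averaging over $(U(0),X_0)$ gives $E(Y_{\ov a,z})=E\{h_0(X_0,z,W_0)\}$. Within
the present model, the data can therefore refute the assumption that $Z_0$ has
no direct effect.

\medskip\noindent\textbf{Remark 3.} One measurement per visit can be enough.
Given a sequence $O(-1),O(0),\ldots$, take $W_j=O(j)$, $Z_j=O(j-1)$, and let
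$X_j$ hold the older measurements. Each measurement then passes through the
three roles in turn. The first two roles are those used for partially observed
Markov decision processes.$^{12}$ Route II adds that a measurement may have
arbitrary direct effects at lags of three or more.

\section{Necessary and sufficient exclusion restrictions}

We next ask whether some other formula could permit still more. Let visit $j<J$
have four nodes: the \textit{state} $(U(j),X(j))$, the proxies $Z(j)$ and
$W(j)$, and a binary treatment $A(j)$. Visit $J$ has the single node $Y$. Every
graph considered contains the following arrows.
\begin{itemize}
\item The state points to $Z(j)$, $W(j)$, $A(j)$ and the next state, or to $Y$
if $j=J-1$.
\item $Z(j)\to A(j)$ and $W(j)\to Y$, as the names of the proxies suggest.
\item Every node may depend on all earlier treatments and all earlier values
of $X$.
\end{itemize}
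A graph $\mathcal G$ adds any set of arrows out of the proxies which creates no
cycle and leads to no earlier visit. Since $U(j)$ may contain its own history,
the chain of states imposes no Markov restriction by itself.

A \textit{regular model} for $\mathcal G$ is a system of structural equations
with independent errors that follows $\mathcal G$ and has three further
properties. All variables have finite ranges, whose sizes are not prescribed.
All treatment probabilities given parents lie strictly between 0 and 1. Finally,
for every $j$, every $a$ and every value $c$ of
$(\ov L(j-1),\ov A(j-1),X(j))$, each of the visit $j$ probability matrices
\begin{equation}
\{f(w\mid u,c)\}_{w,u},\qquad\{f(z\mid u,c)\}_{z,u},\qquad
\{f(z,a\mid u,c)\}_{z,u}
\label{rank}
\end{equation}
has linearly independent columns. An equation need not use all of its permitted
arguments. We say that $\mathcal G$ \textit{identifies} $\beta(\ov a)$ if any
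two regular models with the same observed law have the same $\beta(\ov a)$.

Call a node other than a treatment \textit{active} if it is $Y$, or if it has a
directed path to $Y$ which avoids all treatments. States and outcome proxies are
always active. The proximal g-formula requires every treatment proxy to be
inactive.

\head{Result 2}The graph $\mathcal G$ identifies $\beta(\ov a)$ if and only if,
at every visit $j<J$, $W(j)$ is adjacent to neither $Z(j)$ nor $A(j)$, and at
least one of the following holds:
\begin{itemize}
\item[(i)] $Z(j)$ has no active child at visit $j+1$;
\item[(ii)] $j<J-1$ and, among the state and the two proxies of visit $j+1$,
$W(j)$ has no child, while $Z(j)$ has exactly one child, which is a proxy.
\end{itemize}
In that case take allocation (\ref{temp}). Use Route I if $Z(j)$ is inactive,
Route II if $Z(j)$ is active and (i) holds, and Route III otherwise. In every
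regular model the equations of these routes have solutions, and (\ref{formula})
holds for any of them.

\medskip
The size of the improvement can be counted in lagged arrows, that is, arrows
from a proxy to a later visit. For each $i<k<J$, condition (\ref{old}) rules out
the arrows from $Z(i)$ to the state and to $W$ at visit $k$, and those from
$W(i)$ to $Z(k)$ and $A(k)$. It also rules out each $Z(i)\to Y$. This makes
$2J^2-J$ arrows. Allocation (\ref{temp}) with Route I alone admits those out of
$W$, but still rules out $J^2$.

\head{Corollary}For $J\geq2$, the least number of lagged arrows missing from a
graph that identifies $\beta(\ov a)$ is $3J-3$.

\medskip
In the graph which we use to attain this bound, every proxy except $Z(J-1)$ is a
direct cause of the outcome, and every proxy is a direct cause of the treatment
at every later visit.

\section{Proximal g-computation with frozen arguments}

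Formula (\ref{formula}) can be estimated from an i.i.d.\ sample by modifying the
proximal recursive least squares algorithm.$^{1}$ Suppose that
$h_j(x,z,w)=b_j(z)'\eta_j\,c_j(x,w)$, where $b_j$ and $c_j$ are known vectors of
functions and $\eta_j$ is an unknown matrix. Choose values $z_1,\ldots,z_m$ such
that the vectors $b_j(z_r)$ form a basis, and a vector of instruments
$d_j(X_j,Z_j)$.

\head{Frozen recursive least squares algorithm}Set $\widehat H_J=Y$ and carry
out Steps 1 and 2 for $j=J-1,\ldots,0$.

\noindent Step 1: For each $r$, among subjects in $D_j$, regress
$\widehat k_j(X_j,z_r,W_j,N_j)$ on $c_j(X_j,W_j)$ by two-stage least squares
with instruments $d_j$. Call the coefficient vector $\widehat\theta_r$.

\noindent Step 2: Solve $b_j(z_r)'\widehat\eta_j=\widehat\theta_r'$,
$r=1,\ldots,m$, to obtain $\widehat h_j$.

\noindent Step 3: Average $\widehat h_0(X_0,Z_0,W_0)$ over the whole sample.

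\medskip
These steps describe Route II. For Route I, take $b_j=1$ and use the unfrozen
response $\widehat H_{j+1}$. For Route III, first fit $g_j$ in the same way from
(\ref{IIIeqa}), with $w$ frozen and instruments that are functions of
$(X_j,Z_j,W_j)$, and then use $\widehat g_j$ as the response.

Suppose that the bridge models are correct and that $Y$ and all basis functions
and instruments, frozen or not, have finite fourth moments. Suppose also that in
each regression $E_j(d_jd_j')$ is nonsingular and $E_j(d_jc_j')$ has full column
rank. Each response is linear in the coefficients from the preceding step, so
the estimator is a rational function of finitely many sample means. This
function is smooth at the population means, where it equals $E(H_0)$ by the
bridge equations. The estimator is therefore consistent and asymptotically
normal. No model for the law of the proxies is used.

\section{Discussion}

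Longitudinal proximal identification does not need any treatment proxy to stay
valid for the length of the study. It needs, for each interval between visits, a
sufficiently informative proxy that is valid over that interval. In the
methotrexate study analyzed in reference 1, for example, Result 1 would let the
baseline joint count guide the prescription at month six. It would also let the
baseline questionnaire score affect the outcome at month twelve directly. The
score must not directly affect disease status, the measured confounders or the
joint count at month six, and the month-six proxies must be informative enough
on their own.

The necessity in Result 2 concerns identification throughout the model. A graph
that fails the criterion may identify the effect under further assumptions, such
as linearity, absence of the arrows $Z(j)\to A(j)$ or $W(j)\to Y$, or the
invertibility and eigenvalue conditions of spectral methods.$^{16}$ For
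continuous proxies, existence of the bridge functions remains an assumption, as
it is for the proximal g-formula. We have not studied efficient estimation.

\begin{center}
\bigskip{\Large Appendix}
\end{center}

\head{Proof of Lemma 1}Let $Q(db\mid s,c)$ be the conditional law of $B$ given
$(S,C)$. Put $v(t,s,c)=\int F(t,c,b)\,Q(db\mid s,c)$, with $v=0$ where the
integral does not converge absolutely. By the assumed independence, $Q$ is also
the law of $B$ given $(T,U,C)$. Hence
\[
E\{F(t,C,B)\mid T,U,C\}=v(t,S,C),\qquad E\{F(T,C,B)\mid T,U,C\}=v(T,S,C).
\]
For each $t$, the first identity shows that $v(t,S,C)$ is square integrable and
has mean zero given $(T,C)$. Completeness gives $v(t,S,C)=0$ almost surely. By
Fubini's theorem, $v$ vanishes almost everywhere under the product of the laws
of $T$ and $(U,C)$. Absolute continuity then gives $v(T,S,C)=0$ almost surely.
\hfill$\square$

\head{Proof of Result 1}We use backward induction on the statement
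\begin{equation}
E_j(\Ya-H_{j+1}\mid G_j)=0,
\label{ind}
\end{equation}
which holds for $j=J-1$ by consistency. Assuming it at $j$, we first show that
\begin{equation}
E_j(\Ya-H_j\mid G_j)=0.
\label{step}
\end{equation}

On Route I, the left side of (\ref{step}) is a square integrable function
$v(S_j,X_j)$, by (\ref{I}). Equations (\ref{ind}) and (\ref{Ieq}) give
$E_j(v\mid Z_j,X_j)=0$, so $v=0$ by (\ref{comp}).

On the other routes we apply Lemma 1 to the law given $D_j$, with $U=\ov U(j)$
and $S=S_j$. Its absolute continuity condition holds, because a law with a
density relative to a product measure is dominated by the product of its
marginals. On Route II take $T=Z_j$, $C=X_j$, $B=(W_j,N_j)$ and $F=k_j-h_j$. By
(\ref{comp}), (\ref{II}) and (\ref{IIeq}), the lemma gives
$E_j(H_{j+1}-H_j\mid G_j)=0$. Adding (\ref{ind}) gives (\ref{step}).

On Route III put $\widetilde H=g_j(X_j,Z_j,W_j,V_j)$. First take $T=W_j$,
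$C=(X_j,Z_j)$, $B=(N_j,V_j)$ and $F=k_j-g_j$. By (\ref{IIIa}), (\ref{IIIeqa})
and completeness of $W_j$, we get $E_j(H_{j+1}-\widetilde H\mid G_j,W_j)=0$.
Next take $T=Z_j$, $C=X_j$, $B=(W_j,V_j)$ and $F=g_j-h_j$. By (\ref{comp}),
(\ref{IIIb}) and (\ref{IIIeqb}), we get $E_j(\widetilde H-H_j\mid G_j)=0$.
Average the first identity over $W_j$, and add the second and (\ref{ind}), to
obtain (\ref{step}).

Now $\Ya-H_j$ is a function of $(G_j,W_j,\Ya)$. By the independence in
(\ref{exch}), the function $E_{j-1}(\Ya-H_j\mid G_j)$ agrees with the left side
of (\ref{step}) almost surely on $D_j$. By positivity, the laws of $G_j$ given
$D_j$ and given $D_{j-1}$ have the same null sets. This proves (\ref{latent}) at
$j$. If $j>0$, then $G_{j-1}$ is a function of $G_j$, so (\ref{ind}) follows at
$j-1$. The remaining claims are averages of (\ref{latent}) at $j=0$.
\hfill$\square$

\head{Proof of Result 2, sufficiency}Take allocation (\ref{temp}) and
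$S_j=U(j)$. Given $G_j$ and $D_{j-1}$, the treatment $A(j)$ is a function of its
own error. The pair $(W(j),\Ya)$ is a function of the errors of $W(j)$ and of
later nodes other than treatments. This gives (\ref{exch}). The third matrix in
(\ref{rank}) gives (\ref{comp}). The first gives completeness of $W(j)$ for
$U(j)$ given $(X_j,Z(j))$ and $D_j$, since $Z(j)$ and $A(j)$ do not enter the
law of $W(j)$ given $U(j)$ and the past.

Write $u,x,z,w$ for values of $U(j),X_j,Z(j),W(j)$, use primes for the new
variables of visit $j+1$, and omit the fixed treatments. For $j<J-1$, the law of
$(W(j),U(j+1),L(j+1))$ given $G_j$ and $D_j$ is
\begin{equation}
f(w\mid u,x)\,f(u',x'\mid u,x,z,w)\,f(z'\mid u',x',x,z,w)\,
f(w'\mid u',x',x,z,w).
\label{fact}
\end{equation}
We check the routes and construct solutions backwards. We repeatedly use the
fact that, if a matrix $f(w\mid u)$ has independent columns, then every function
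of $u$ has the form $\sum_wh(w)f(w\mid u)$.

Suppose that $Z(j)$ is inactive, as it must be when $j=J-1$. Every parent of an
active node is active or a treatment. So on $D_j$ the pair $(W(j),\Ya)$ is a
function of $(U(j),X_j)$ and of errors independent of $(G_j,D_j)$. This gives
(\ref{I}). The proof of Result 1, applied to the later visits, gives
(\ref{ind}). Hence $E_j(H_{j+1}\mid G_j)=E_j(\Ya\mid G_j)$ is a function of
$(u,x)$. Writing it as $\sum_wh_j(x,w)f(w\mid u,x)$ solves (\ref{Ieq}).

Suppose that $Z(j)$ is active and (i) holds. If $Z(j+1)$ is inactive, then visit
$j+1$ uses Route I, and $N_j$ does not contain $Z(j+1)$. Thus $N_j$ involves
only active nodes. Their factors in (\ref{fact}), including that of the state,
do not depend on $z$, which gives (\ref{II}). For each frozen $z$, the mean of
$k_j(X_j,z,W_j,N_j)$ given $G_j$ and $D_j$ is then a function of $(u,x)$.
Writing it as $\sum_wh_j(x,z,w)f(w\mid u,x)$ solves (\ref{IIeq}).

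In the remaining case (ii) holds. Let $V_j$ consist of $X(j+1)$ and the proxy of
visit $j+1$ which is not a child of $Z(j)$, and denote the value of that proxy
by $v$. The last three factors in (\ref{fact}) do not depend on $w$, which gives
(\ref{IIIa}). The factors of the state and of $v$ do not depend on $z$, which
gives (\ref{IIIb}). By the first or second matrix in (\ref{rank}) at visit
$j+1$, there is a $g_j$ such that, for all $u',x',x,z,w$,
\begin{multline*}
\sum_v g_j(x,z,w,x',v)f(v\mid u',x',x)\\
=\sum_{z',w'}k_j(x,z,w,x',z',w')f(z'\mid u',x',x,z)f(w'\mid u',x',x,z).
\end{multline*}
Averaging over $(u',x')$ gives (\ref{IIIeqa}). Equation (\ref{IIIeqb}) is then
solved as in the preceding paragraph.

Result 1 therefore applies. The equations involve the observed law only, so a
solution for one regular model is a solution for any other with the same
observed law. Both have $\beta(\ov a)=E(H_0)$. \hfill$\square$

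\head{Proof of Result 2, necessity}Let $j$ be a visit at which the criterion
fails, and relabel treatments so that $a(j)=1$. Write $U,Z,W,A$ for the
variables of visit $j$, and $U'=U(j+1)$. In each case we construct two regular
models with the same observed law and different values of $\beta=\beta(\ov a)$.

The constructions share a frame. All $X(k)$ are constant, as are the states and
proxies before visit $j$. Treatments other than $A$ are independent fair coins.
A binary variable $R$ is generated at an active node of visit $j+1$. It is then
copied along a path which avoids treatments, so that $Y=R$. At visits $k>j+1$,
$U(k)$ is constant unless it is on this path, and each proxy reports $U(k)$
exactly, together with $R$ if that proxy is on the path. Hence (\ref{rank}) holds
at all visits other than $j$ and $j+1$. We say that $R$ is \textit{placed in the
state} if $U'=R$, both proxies of visit $j+1$ equal $U'$, and the path follows
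the states. Then (\ref{rank}) holds at visit $j+1$ too. When $j=J-1$, the phrase
means that $Y=R$.

A \textit{noisy copy} of a binary variable equals it with probability $3/4$,
independently of all other randomness. Let $B$ be a fair coin, and consider a
tree of noisy copies rooted at $B$ in which $A$ and $R$ are leaves attached to
$B$. For any set $C$ of nodes other than $A,R,B$,
\begin{equation}
E\{E(R\mid C,A=1)\}>E(R)=\tfrac12.
\label{bias}
\end{equation}
Indeed $0<\Pr(B=1\mid C)<1$, observing $A=1$ triples the odds of $B=1$, and
$E(R\mid C,A)=\frac14+\frac12\Pr(B=1\mid C,A)$. In the models built from these
trees, each matrix in (\ref{rank}) at visit $j$ is a product of noisy-copy
matrices and positive diagonal matrices, and so is invertible.

\medskip\noindent\textit{Case 1: $Z$ and $W$ are adjacent.} Let $A,R,B^*$ be
noisy copies of $B$, let $Z,W$ be noisy copies of $B^*$, and place $R$ in the
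state. In the first model $U=B$, and the arrow between $Z$ and $W$, in either
direction, produces their joint law given $B$. Here $R$ depends on $U$ alone, so
$\beta=\frac12$. In the second model $U=B^*$. Then $Z,W,A$ are independent given
$U$, and $R$ is drawn from its law given $(B^*,A)$. By (\ref{bias}),
$\beta>\frac12$.

\medskip\noindent\textit{Case 2: $W\to A$.} Let $U$ be a fair coin with noisy
copies $Z,W$, and put $p(z,w)=\Pr(U=1\mid z,w)$. Let $A$ be a fair coin
independent of $(Z,W)$, with
\begin{align*}
\Pr(U=1\mid z,w,a)&=p(z,w)-2\epsilon(2a-1),\\
\Pr(R=1\mid u,z,w,a)&=\tfrac14+\tfrac12u+\epsilon(2a-1),
\end{align*}
and place $R$ in the state. The law of $(U,Z,W)$ does not depend on $\epsilon$,
and $A$ may depend on all three variables. The model is regular at
$\epsilon=0$, hence for small $\epsilon$. The observed law is free of
$\epsilon$, since $\Pr(R=1\mid z,w,a)=\frac14+\frac12p(z,w)$. But
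$\beta=\frac12+\epsilon$.

\medskip
We may now assume that neither case occurs at any visit, and that both (i) and
(ii) fail at visit $j$.

\medskip\noindent\textit{Case 3: $Z$ points to the next state, or $j=J-1$ and
$Z\to Y$.} Let $Z,A,R,B^*$ be noisy copies of $B$, and let $W,V$ be noisy copies
of $B^*$. The blocks $(Z,A,R)$ and $(W,V)$ are independent given $B$, and also
given $B^*$. Discard $V$ and place $R$ in the state. The model with $U=B$ has
$\beta=\frac12$. The model with $U=B^*$ draws $A$ given $(B^*,Z)$ and $R$ given
$(B^*,Z,A)$. It has $\beta=E\{E(R\mid B^*,Z,A=1)\}>\frac12$.

\medskip
If Case 3 does not apply, then $j<J-1$ and $Z$ points to an active proxy $M$ of
visit $j+1$. Let $M^*$ be the other proxy of that visit. Since (ii) fails, one
of the following three cases applies. In each, the path to $Y$ starts at $M$.

\medskip\noindent\textit{Case 4: $W$ points to $M^*$ or to the next state.}
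Suppose first that $W\to M^*$. Use the tree of Case 3, with $M=R$, $M^*=V$ and
$U'=U$. In the model with $U=B$, draw $R$ given $B$ and $V$ given $(B,W)$. In
the model with $U=B^*$, draw $R$ given $(B^*,Z,A)$ and $V$ given $B^*$. The
values of $\beta$ are those of Case 3. In both models the probabilities of $R=1$
and $V=1$ increase strictly with $U'$, whatever the other parents, so
(\ref{rank}) holds at visit $j+1$. If $W$ points to the state instead, take
$U'=(U,W)$, and let both proxies also report its second component. Then $V$ can
be drawn as before, and the matrices in (\ref{rank}) are block diagonal with
invertible blocks.

\medskip\noindent\textit{Case 5: $W\to M$.} Let $Z,W,A,R,V$ be noisy copies of
$U=B$, and put $M=R$, $M^*=V$. The first model has $U'=B$ and $\beta=\frac12$.
The second has $U'=V$, and draws $M$ from the law of $R$ given $(V,Z,W,A)$ in
the first model. The observed laws agree. The probability of $M=1$ increases
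strictly with $V$, so (\ref{rank}) holds. In the second model
$\beta=E\{E(R\mid V,Z,W,A=1)\}>\frac12$.

\medskip\noindent\textit{Case 6: $Z\to M^*$.} All variables of the construction
are binary, and $M=M^*=R$. In both models $(Z,A)$ is uniform, and $U=0$ when
$Z=0$. The proxy $W$ depends on $U$ alone, and $W=0$ when $U=0$. The state $U'$
depends on $(U,A)$ alone. It is a fair coin when $A=0$, and
$\Pr(U'=1\mid U=0,A=1)=2/5$. The rest of the specification is as follows.
\[
\begin{array}{l|cc}
&\text{First model}&\text{Second model}\\\hline
\Pr(U=1\mid Z=1,A=1)&1/2&1/4\\
\Pr(U=1\mid Z=1,A=0)&1/4&1/8\\
\Pr(W=1\mid U=1)&1/2&1\\
\Pr(U'=1\mid U=1,A=1)&1&0\\
R&U'&U'+Z\bmod 2
\end{array}
\]
Each possible value of $(U,Z)$ occurs under both treatments; at the impossible
value, set the treatment probability to $\frac12$. The matrices in (\ref{rank})
at visit $j$ are triangular with positive diagonal. At visit $j+1$ the proxies
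are one-to-one functions of $U'$ given $Z$. So both models are regular.

The observed laws agree. In both models $W=0$ when $Z=0$. When $A=0$, $R$ is a
fair coin independent of $(Z,W)$, and $\Pr(W=1\mid Z=1,A=0)=1/8$. When $A=1$ and
$Z=0$, $R=1$ has probability $2/5$. When $A=Z=1$, the pair $(W,R)$ equals
$(1,1)$, $(0,1)$, $(0,0)$ with probabilities $1/4$, $9/20$, $3/10$. However,
$\Pr(U=1\mid Z=1)$ is $3/8$ in the first model and $3/16$ in the second, and the
two values of $\beta$ are
\[
\frac15+\frac12\Big(\frac38+\frac58\cdot\frac25\Big)=\frac{41}{80},\qquad
\frac15+\frac12\Big(\frac3{16}+\frac{13}{16}\cdot\frac35\Big)=\frac{43}{80}.
\]
This exhausts the ways in which the criterion can fail. \hfill$\square$

\head{Proof of the Corollary}Suppose that the criterion of Result 2 holds. The
arrow $Z(J-1)\to Y$ is missing. For $j\leq J-2$, condition (ii) removes five
arrows from the proxies of visit $j$ to visit $j+1$. Condition (i) removes the
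two arrows from $Z(j)$ to the next state and to $W(j+1)$. If $j\leq J-3$, it
also removes at least one of $Z(j)\to Z(j+1)$ and $Z(j+1)\to Y$. No arrow is
counted twice, so at least $1+2+3(J-2)=3J-3$ are missing.

Conversely, add no arrow within a visit, and include all lagged arrows except
the following: $Z(J-1)\to Y$; those from $Z(j)$ to the next state and to
$W(j+1)$, for $j\leq J-2$; and $Z(j)\to Z(j+1)$, for $j\leq J-3$. Then $Z(J-1)$
is inactive and (i) holds at every visit. \hfill$\square$

\end{document}
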